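# Poisson statistics for the small singular values of shifted sparse non-Hermitian matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Z$ be the matrix of a directed Erdős–Rényi network with constant average degree $d$. Its weights $Y$ are centered, have variance one and Weibull tails, and $|Y|$ has no atoms. We determine the largest singular values of the resolvent $(Z-z)^{-1}$ for every fixed $|z|>\sqrt d$. They have order $n^{1/\kappa}$, where $\kappa>2$ solves $d\,\mathbb E|Y|^\kappa=|z|^\kappa$, and after rescaling they converge to a Poisson process whose intensity we identify. In particular, the resolvent norm has a Fréchet limit. The singular vectors localize at the two ends of directed paths of logarithmic length. Conditionally on the spectral radius of $Z$ being less than $|z|$, the powers of $Z/|z|$ grow to order $n^{1/\kappa}$ before they decay. The Weibull assumption can be replaced by the existence of $\kappa$ and of a slightly higher moment.

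## 1. Introduction

### 1.1. Main results

Fix $d>0$ and let $Z$ be the $n\times n$ matrix with entries $Z_{ij}=X_{ij}Y_{ij}$. Here all variables are independent, $X_{ij}$ is Bernoulli with mean $d/n$, and $Y_{ij}$ is a copy of a real or complex variable $Y$. Throughout, we assume that
$$\mathbb EY=0,\qquad \mathbb E|Y|^2=1,\qquad |Y|\text{ has no atoms}.$$
The weights are *Weibull* with shape $\alpha>0$ if $\mathbb P(|Y|\ge t)\asymp e^{-t^\alpha}$ for $t\ge1$.

For Weibull weights, Han [12] proved that the largest singular value $\|Z\|$ diverges. Its order is $(\log n)^{1/\alpha}$ for $\alpha\le2$, where a single edge is responsible, and $(\log n)^{1/2}(\log\log n)^{1/\alpha-1/2}$ for $\alpha>2$, where a star is responsible. The spectral radius $\rho(Z)$, however, is bounded in probability (see [13] for $d<1$; in general, use (6.1) and (6.2) below with $r$ large). This leaves a growing region $\rho(Z)<|z|<\|Z\|$ in which the resolvent exists, but neither quantity controls its norm. We ask how large the resolvent is there, and which part of the network is responsible.

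For $r>\sqrt d$ and $s>0$, put
$$m(s)=d\,r^{-s}\,\mathbb E|Y|^s .$$

**Definition 1.1.** A number $r>\sqrt d$ is a *Cramér radius* if $m(\kappa)=1$ for some $\kappa>2$ and $m(s)<\infty$ for some $s>\kappa$.

Since $m$ is convex and $m(2)<1$, the exponent $\kappa=\kappa(r)$ is unique, $m<1$ on $[2,\kappa)$, and $\mu:=m'(\kappa)>0$. For Weibull or Gaussian weights, every $r>\sqrt d$ is a Cramér radius. For bounded weights, so is every $r\in(\sqrt d,\|Y\|_\infty)$.

Let $\mathcal T$ be a Galton–Watson tree with Poisson($d$) offspring whose edges carry independent copies of $|Y|/r$. Write $w(v)$ for the product of the weights between the root and $v$, and set $R=R(\mathcal T)=(\sum_v w(v)^2)^{1/2}$. Then $\mathbb ER^2=(1-m(2))^{-1}$ and
$$R^2=1+\sum_i a_i^2R_i^2,$$
where the $a_i$ are the weights at the root and the $R_i$ belong to the subtrees of its children. Define
$$\Delta=\mathbb E\Big[R^\kappa-\sum_i a_i^\kappa R_i^\kappa\Big],\qquad K_r=\frac{\Delta^2}{\kappa\mu r^\kappa}.$$
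Lemma 5.4 shows that $1\le\Delta<\infty$.

#### 1.1.1. Singular values

Let $s_1(z)\le\dots\le s_n(z)$ be the singular values of $Z-z$.

**Theorem 1.2.** *Let $r$ be a Cramér radius and $|z|=r$. The point process $\{n^{1/\kappa}s_j(z)\}_{j\le n}$ converges in law, in the vague topology on $[0,\infty)$, to the Poisson process whose mean on $[0,t]$ is $K_rt^\kappa$. Moreover, for each fixed $j$,*
$$\sup_{|z|=r}\Big|\frac{s_j(z)}{s_j(r)}-1\Big|\to0\quad\text{in probability}.$$

The first point gives the law of the resolvent norm.

**Corollary 1.3.** *If $|z|=r$ is a Cramér radius, then for every $t>0$,*
$$\lim_{n\to\infty}\mathbb P\big(\|(Z-z)^{-1}\|\le t\,n^{1/\kappa}\big)=\exp(-K_rt^{-\kappa}).$$

#### 1.1.2. Singular vectors

Set $k_*=\log n/(\kappa\mu)$.

**Theorem 1.4.** *Let $|z|=r$ be a Cramér radius and fix $j\ge1$. Let $u,v$ be unit singular vectors with $(Z-z)v=s_j(z)u$. For every $t>0$ there is $\ell<\infty$ such that, for large $n$, the following holds with probability at least $1-t$.*

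*The digraph $X$ contains a directed path $(x_0,\dots,x_k)$ with $|k/k_*-1|\le t$ such that $v$ has squared mass at least $1-t$ on a set of at most $\ell$ vertices within distance $\ell$ of $x_0$. The same is true for $u$ and $x_k$.*

**Remark 1.5.** The growth of the resolvent is not caused by nearby eigenvalues. By Proposition 6.1, the distance from the spectrum to the circle $|z|=r$ is bounded away from zero in probability. Nothing is claimed for $|z|\le\sqrt d$.

**Remark 1.6.** For Weibull weights, Corollary 1.3 locates the pseudospectra at polynomial scales. Let $0<\vartheta<1/2$ and $r_\vartheta=(d\,\mathbb E|Y|^{1/\vartheta})^\vartheta$. For fixed $|z|>\sqrt d$, the probability that $s_1(z)\le n^{-\vartheta}$ tends to one if $|z|<r_\vartheta$, and to zero if $|z|>r_\vartheta$. Stirling's formula gives $\kappa(r)\sim e\alpha r^\alpha$ as $r\to\infty$. The change of mechanism at $\alpha=2$ found in [12] has no counterpart here.

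### 1.2. Extension to matrix powers

The same paths produce polynomial transient growth in stable linear systems.

**Theorem 1.7.** *Let $r$ be a Cramér radius. Then $\liminf_n\mathbb P(\rho(Z)<r)>0$. Conditionally on $\rho(Z)<r$, the variables*
$$n^{-1/\kappa}\max_{k\ge0}\,r^{-k}\|Z^k\|$$
*are tight in $(0,\infty)$. If the maximum is restricted to $|k/k_*-1|>t$, for any fixed $t>0$, they tend to zero in conditional probability.*

### 1.3. Related results

#### 1.3.1. Hermitian matrices

Large deviations for the top eigenvalue of undirected networks with Weibull weights were obtained in [9]. Poisson statistics and localization at the edge of unweighted sparse graphs were proved in [1, 15]. There the extreme eigenvalues come from the neighborhoods of vertices of large degree.

#### 1.3.2. Non-Hermitian matrices

For normalized dense i.i.d. matrices with four moments, the bounds of Bai and Yin [3] on powers imply that the resolvent is bounded at each point outside the closed unit disc.

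At constant average degree, earlier work mainly concerns eigenvalues. Outliers were studied in [5, 6]. For Bernoulli matrices, convergence of the spectral measure was proved in [22], and Coste and Zhu [7] showed that its outer radius is $\sqrt d$ when $d>1$. Heiny and Louvaris [14] express the outer radius in related tree models through fractional moments of the weights. Pseudospectra of weighted random digraphs were computed numerically in [2]. We know of no earlier result giving the exponent of $s_1(z)$ in our setting, or its limit law.

A one-dimensional precursor is the work of Trefethen, Contedini and Embree [24]. They found a region in which the resolvent norm of a random bidiagonal matrix diverges subexponentially.

#### 1.3.3. Random recursions

The equation $m(\kappa)=1$ goes back to Kesten [20] and Goldie [10]. In its branching version [17], $\Delta/(\kappa\mu)$ is the tail constant of $R$. Counting one maximal segment per cluster, with one factor for each of its ends, is familiar from the maximal segment sum of a random walk [16, 19]. Matrices of self-avoiding paths were used for sparse graphs by Massoulié [21]. The main new step here is an operator norm bound for sums of paths truncated according to their weights.

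### 1.4. Notations

From now on a Cramér radius $r$ is fixed. For a small constant $\varepsilon>0$, put
$$A=Z/r,\quad N=n^{1/\kappa},\quad T=Nn^{-\varepsilon},\quad T_1=N\log n,\quad L=\lfloor\log^2n\rfloor .$$
For every ordered pair $e$ we have $\mathbb EA_e=0$ and $\mathbb E|A_e|^s=m(s)/n$.

For a digraph $H$ with vertices in $[n]$, let
$$w(H)=\prod_{e\in E(H)}A_e,\qquad \chi(H)=|V(H)|-|E(H)|.$$
Connectedness and distance ignore orientation, but opposite edges count as different edges.

A *path* $\gamma=(x_0,\dots,x_k)$ has distinct vertices, edges $(x_{i-1},x_i)$ and length $|\gamma|=k\ge0$. Its edges need not be present in $X$. It is *heavy* if $|w(\gamma)|>T$ and *light* otherwise. The matrix $\mathbf e_\gamma$ has a single nonzero entry, equal to one, at $(x_0,x_k)$. Almost surely, distinct heavy paths have distinct values of $|w|$.

We write $\|\cdot\|_F$ for the Frobenius norm and use $O_{\mathbb P},o_{\mathbb P}$ in the usual sense. Constants $c,C>0$ do not depend on $n$.

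### 1.5. Organization

Section 2 explains the strategy and Section 3 contains three combinatorial lemmas. Light and heavy paths are treated in Sections 4 and 5. The theorems are proved in Section 6, and Section 7 states the standard results that we use.

## 2. Overview of proof

### 2.1. Path expansion

For $|\zeta|=1$ we approximate $(I-\zeta A)^{-1}$ by the sum of $\zeta^{|\gamma|}w(\gamma)\mathbf e_\gamma$ over paths of length less than $L$. The error comes from short cycles and is controlled by second moments, because $m(2)<1$.

### 2.2. Light paths

When $m(1)>1$, taking absolute values loses the cancellation that makes this sum small. The Frobenius norm is also too large, since $\sqrt n\gg N$. We use a trace moment of fixed order instead. An Euler characteristic identity counts the pieces of path that are traversed too often. An alternating sum with values in $\{0,\pm1\}$ restores the centering that truncation destroys.

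### 2.3. Heavy paths

Heavy paths form vertex-disjoint clusters, and the members of a cluster differ only near their ends. A cluster therefore contributes a matrix that is almost of rank one. Its norm is the weight of the heaviest member times one factor from each end. Renewal theory gives the mean number of clusters of a given norm, with a factor $\Delta$ for each end, and the Chen–Stein method gives the Poisson limit.

## 3. Properties of paths in digraphs

### 3.1. Unions of paths

The quantity $\chi$ is the number of components minus the cycle rank. Hence, as in [12, Lemma 3.6], for connected $H$,
$$\chi(H)\le1,\qquad \chi(H')\ge\chi(H)\quad\text{for every nonempty subgraph }H'\subset H.\tag{3.1}$$
The *shape* of a tuple of paths is its class under relabeling of the vertices.

**Lemma 3.1.** *The $j$-tuples of paths of length at most $L$ whose union $H$ is connected and has $\chi(H)=\chi$ fall into at most $(L+2)^{3j^2(2-\chi)}$ shapes.*

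*Proof.* If the intersection of two of the paths has $a$ components, their union has characteristic $2-a$. So $a\le2-\chi$ by (3.1). Each component is a common subpath, specified by its length and its two starting positions. These data for all pairs, together with the $j$ lengths, determine the shape. ∎

Let $\gamma_1,\dots,\gamma_j$ have connected union $H$, and let $\nu_x$ be the number of these paths that contain the vertex or edge $x$. Fix an integer $1\le u\le j$. The vertices and edges of $\gamma_i$ lying in at least $u$ of $\gamma_1,\dots,\gamma_{i-1}$ form a subgraph of $\gamma_i$. We call its components the *surplus pieces* of $\gamma_i$.

**Lemma 3.2.** *There are at most $j-u\chi(H)$ surplus pieces in total. If each of them has $|w|\le T_1$, then*
$$\prod_{i=1}^j|w(\gamma_i)|\le T_1^{\,j-u\chi(H)}\prod_{e\in E(H)}|A_e|^{\nu_e\wedge u}.\tag{3.2}$$

*Proof.* Let $H_a$ be the subgraph on which $\nu\ge a$. Every piece has one more vertex than it has edges. So the number of pieces is
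$$\sum_{v}(\nu_v-u)_+-\sum_e(\nu_e-u)_+=j-\sum_{a=1}^u\chi(H_a).$$
If $H_u$ is nonempty, apply (3.1) to each $H_a$. Otherwise there are no pieces, and $j-u\chi(H)\ge0$. Finally, each edge $e$ lies in exactly $(\nu_e-u)_+$ pieces, which gives (3.2). ∎

### 3.2. An alternating sum

The next lemma is a form of Greene's result [11] on the Möbius function of unions of intervals.

**Lemma 3.3.** *Let $O$ be a set of edges of a path and $\mathcal F$ a family of subpaths of positive length. For $D\subset O$, let $F(D)$ indicate that every member of $\mathcal F$ has an edge in $D$. Then*
$$\Phi=\sum_{D\subset O}(-1)^{|D|}F(D)$$
*satisfies $|\Phi|\le1$. If $\Phi\ne0$, then*

1. *every member of $\mathcal F$ has an edge in $O$;*
2. *every edge of $O$ lies in an inclusion-minimal member of $\mathcal F$.*

*Proof.* If (1) fails, then $F=0$. If (2) fails at $e$, then $F(D)=F(D\cup\{e\})$ for all $D$ and the terms cancel.

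For the bound, intersect the members with $O$. We argue by induction on $|O|$ for an arbitrary family of intervals of an ordered set $O$, the case $O=\emptyset$ being clear. Keep only the minimal intervals. If one is empty, or if the first point $e$ of $O$ lies in none, then $\Phi=0$. Otherwise $e$ lies in exactly one interval $I$. For $e\notin D$, the terms $D$ and $D\cup\{e\}$ cancel unless $D\cap I=\emptyset$. What remains is minus the alternating sum for $O\setminus I$ and the intervals $I'\setminus I$ with $I'\ne I$. ∎

## 4. Light paths

Call a subpath $I$ of $\gamma$ *forbidden* if $|w(I)|>T_1$, or if $I=\gamma$ and $|w(\gamma)|>T$. Define
$$M_k=\sum_{|\gamma|=k}w(\gamma)\,\mathbf 1\{\gamma\text{ has no forbidden subpath}\}\,\mathbf e_\gamma .$$
If no path has $|w|>T_1$, this is the sum over the light paths of length $k$.

**Proposition 4.1.** *For every sufficiently small $\varepsilon>0$, we have $\sum_{k=1}^L\|M_k\|=o_{\mathbb P}(N)$.*

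*Proof.* Choose $\theta\in(0,1/2)$ with $m(2-2\theta)<1$, and an integer $q$ with $2q(1-\theta)\ge\kappa$. It suffices to prove, uniformly in $k\le L$, that
$$\mathbb E\operatorname{Tr}(M_kM_k^*)^q\le N^{2q}n^{-c}.\tag{4.1}$$
The trace is a sum over tuples $(\gamma_1,\dots,\gamma_{2q})$ that form a closed walk when every second path is reversed. Let $H$ be their union and $\chi=\chi(H)$. A shape has at most $n^{|V(H)|}$ labelings. Since $\kappa>2$, we have $T_1^2/n\le n^{-c}$, so Lemma 3.1 gives
$$\#\{\text{shapes with }\chi=1\}+\sum_{\text{shapes with }\chi\le0}(T_1^2/n)^{|\chi|}\le(\log n)^C.\tag{4.2}$$

*Case 1: $\nu_e\ge2$ for all edges.* A contributing tuple satisfies (3.2) for every integer $u\in[2,2q]$. The exponents in (3.2) are affine in $u$ between consecutive integers, so geometric means extend it to real $u\in[2,2q]$. We also have $\prod_i|w(\gamma_i)|\le T^{2q}$.

Let $s=\kappa$ if $\chi=1$ and $s=2$ if $\chi\le0$. Take $u=s/(1-\theta)$ and combine the two bounds with weights $1-\theta$ and $\theta$:
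$$\prod_i|w(\gamma_i)|\le T_1^{2q-s\chi}\,n^{-2q\theta\varepsilon}\prod_e|A_e|^{(1-\theta)(\nu_e\wedge u)}.$$
All exponents of $|A_e|$ lie in $[2-2\theta,\kappa]$, where $m\le1$. A shape therefore contributes at most
$$T_1^{2q}\,n^{-2q\theta\varepsilon}\,(nT_1^{-s})^\chi.$$
As $nT_1^{-\kappa}\le1$, (4.2) bounds the total by $N^{2q}n^{-2q\theta\varepsilon+o(1)}$.

*Case 2: some edge has $\nu_e=1$.* A closed walk on a tree crosses each edge an even number of times, so $\chi\le0$. Let $O_i$ be the set of edges of $\gamma_i$ with $\nu_e=1$. Define $F_i$ and $\Phi_i$ as in Lemma 3.3, using $O_i$ and the forbidden subpaths of $\gamma_i$. The indicator in the definition of $M_k$ is $F_i(\emptyset)$.

The variable $F_i(D)$ says that no subpath avoiding $D$ is forbidden, so it does not depend on $A_e$ for $e\in D$. Such an $A_e$ is centered and occurs exactly once in the product of weights. Hence replacing every $F_i(\emptyset)$ by $\Phi_i$ leaves the expectation unchanged. All terms are integrable, because $F_i(D)=1$ forces $|A_e|\le T_1$ on the edges of $\gamma_i$ outside $D$. It remains to bound the expectation of $\prod_i|w(\gamma_i)|$ on the event that all $\Phi_i$ are nonzero.

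On this event, cover each $O_i$ by minimal forbidden subpaths of $\gamma_i$, using as few as possible. List all the chosen subpaths as $I_1,\dots,I_b$, where $b\ge1$. Each $I_a$ has an edge in some $O_i$ that belongs to no other $I_{a'}$. Among three intervals with a common point, one is covered by the other two. So every edge lies in at most $4q$ of the $I_a$.

Apply Lemma 3.2 with $u=2$ to the list $\gamma_1,\dots,\gamma_{2q},I_1,\dots,I_b$, in which every edge occurs at least twice. A surplus piece of $\gamma_i$ avoids $O_i$, so it is not forbidden, by Lemma 3.3(1). A surplus piece of $I_a$ misses the private edge of $I_a$, so it is a proper subpath of $I_a$ and is not forbidden either. Thus
$$\prod_i|w(\gamma_i)|\prod_a|w(I_a)|\le T_1^{2q+b-2\chi}\prod_e|A_e|^2.$$
Every $I_a$ has $|w(I_a)|>T$, and all but at most $2q$ have $|w(I_a)|>T_1$. With $\tau=(\kappa-2)/(4q)$, we obtain
$$\prod_i|w(\gamma_i)|\le (T_1/T)^{2q}\,T_1^{2q-2\chi}\prod_e|A_e|^2\prod_a\big(|w(I_a)|/T\big)^{\tau}.$$
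The total exponent of each $|A_e|$ on the right lies in $[2,\kappa]$. There are at most $2qL^2$ choices for each $I_a$. Summing over these choices and taking expectations, a shape contributes at most
$$(T_1/T)^{2q}\,T_1^{2q}\,(T_1^2/n)^{|\chi|}\sum_{b\ge1}(2qL^2T^{-\tau})^b.$$
By (4.2), the total is at most $N^{2q}n^{(2q+\tau)\varepsilon-\tau/\kappa+o(1)}$. This proves (4.1) for small $\varepsilon$. ∎

## 5. Heavy paths

In this section we study
$$B(\zeta)=\sum_{\gamma\text{ heavy}}\zeta^{|\gamma|}w(\gamma)\mathbf e_\gamma,\qquad|\zeta|=1.$$
Put $h=\lfloor k_*/10\rfloor$. Fix $\delta\in(0,1/100]$, and then take $\varepsilon\le\delta/\kappa$ small enough for Proposition 4.1 and for Lemma 5.2 below.

### 5.1. Change of measure

Let $(S_k)$ be the random walk with $S_0=0$ whose step $\xi$ satisfies
$$\mathbb Ef(\xi)=d\,\mathbb E\big[|Y/r|^\kappa f(\log|Y/r|)\big].$$
Then $\mathbb Ee^{s\xi}=m(\kappa+s)$ and $\mathbb E\xi=\mu$. By Lemma 7.1, the function
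$$\psi(x)=\sum_{k\ge0}\mathbb E\big[e^{-\kappa(S_k-x)};S_k>x\big]$$
is bounded and tends to $1/(\kappa\mu)$ as $x\to\infty$.

For a path $\gamma$ of length $k$, let $\mathbb P_\gamma$ be the probability measure with density $n^k|w(\gamma)|^\kappa$. Under $\mathbb P_\gamma$ the entries are independent. Those off $\gamma$ keep their law, and $\log|A_e|$ is distributed as $\xi$ for $e\in\gamma$. There are at most $n^{k+1}$ paths of length $k$, so for every $t>0$,
$$\mathbb E\#\{\gamma:|w(\gamma)|>tN\}\le n\sum_{k\ge0}\mathbb E\big[e^{-\kappa S_k};S_k>\log(tN)\big]\le Ct^{-\kappa}.\tag{5.1}$$

**Lemma 5.1.** *Let $F_\gamma\ge0$ be indexed by the paths with $2h<|\gamma|\le2k_*$. Suppose that $\mathbb E_\gamma[F_\gamma\mid A_e,\ e\in\gamma]\le f$, where $f$ is a common function of the first $h$ and the last $h$ values of $\log|A_e|$ along $\gamma$. Then*
$$\mathbb E\sum_\gamma F_\gamma\mathbf 1\{|w(\gamma)|>tN\}\le Ct^{-\kappa}\,\mathbb Ef(\xi_1,\dots,\xi_{2h}).$$

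*Proof.* Change measure and condition on these $2h$ steps, whose sum we call $y$. Summing over the number of remaining steps gives at most $f\,t^{-\kappa}\psi(\log(tN)-y)$. ∎

### 5.2. Clusters

A heavy path $\gamma$ is *regular* if $|\gamma|\le2k_*$, $|w(\gamma)|\le T_1$, and each subpath $I$ satisfies
$$\big|\log|w(I)|-\mu|I|\big|\le\delta\log N.\tag{5.2}$$
For large $n$, a regular path has
$$\big||\gamma|-k_*\big|\le2\delta k_*.\tag{5.3}$$
Two paths are *parallel* if their intersection is a single subpath that omits at most $h$ edges of each. A *bad pair* is an ordered pair of regular paths that meet and are not parallel.

**Lemma 5.2.** *For small $\varepsilon$, the expected numbers of irregular heavy paths and of bad pairs tend to zero.*

*Proof.* The first expectation is at most
$$n\sum_{k\ge0}\mathbb E\big[e^{-\kappa S_k};\ S_k>\log T,\ (S_i)_{i\le k}\text{ violates regularity}\big].\tag{5.4}$$
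By (5.1), the part with $S_k>\log T_1$ is $O((\log n)^{-\kappa})$. In the remaining part, use $ne^{-\kappa S_k}\le n^{\kappa\varepsilon}$. Chernoff's inequality gives $c=c(\delta)>0$ such that
$$\sum_{k>2k_*}\mathbb P(S_k\le\log T_1)+\sum_{k\le2k_*}\mathbb P\big((5.2)\text{ fails within the first }k\text{ steps}\big)\le n^{-c}.$$
So (5.4) tends to zero if $\kappa\varepsilon<c$.

Now let $(\gamma,\gamma')$ be a bad pair whose intersection has $a$ components. If $a=1$, the intersection has length at most $0.92k_*$. If $a\ge2$, its total length is at most $1.02k_*$. In both cases (5.2) gives $|w(\gamma\cap\gamma')|\le N^{0.93a}$, and so
$$|w(\gamma\cup\gamma')|\ge T^2N^{-0.93a}.$$
The union has $\chi=2-a$. By Markov's inequality with exponent $\kappa$, each shape contributes at most
$$n^{2-a}\big(T^2N^{-0.93a}\big)^{-\kappa}=n^{2\kappa\varepsilon-0.07a}\le n^{-0.05a}.$$
There are at most $(L+2)^{12a}$ shapes, and the sum over $a\ge1$ tends to zero. ∎

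Let $\mathcal K$ be the event that all heavy paths are regular and there is no bad pair. Then $\mathbb P(\mathcal K)\to1$.

Two paths parallel to the same regular path share one of its edges. So on $\mathcal K$, meeting is an equivalence relation on heavy paths. We call its classes *clusters*. Different clusters are vertex-disjoint, and $B(\zeta)$ is the direct sum of their contributions $B_{\mathcal C}(\zeta)$. Parallel paths with the same two endpoints coincide. Hence, on $\mathcal K$, distinct heavy paths occupy distinct entries of $B(\zeta)$.

### 5.3. The two ends of a cluster

Let $\gamma=(x_0,\dots,x_k)$ have nonzero weight and $k>2h$. An *entrance* of $\gamma$ is a path $\beta$ of nonzero weight, possibly of length zero, that ends at some $x_i$ with $i\le h$ and has no other vertex on $\gamma$. Its *depth* is $i+|\beta|$ and its *gain* is
$$g(\beta)=|w(\beta)|/|w(x_0,\dots,x_i)|.$$
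*Exits* start at some $x_{k-i}$ with $i\le h$ and are defined symmetrically. A path $\gamma'$ of nonzero weight parallel to $\gamma$ consists of an entrance $\beta$, a segment of $\gamma$ and an exit $\beta'$, and
$$|w(\gamma')|=g(\beta)\,|w(\gamma)|\,g(\beta').\tag{5.5}$$

For $\ell\le\infty$, let $U_\ell$ and $V_\ell$ be the sums of $g^2$ over the entrances and the exits, respectively, of depth at most $\ell$. Call $\gamma$ an *$\ell$-peak* if all these gains are at most one. A *peak* is an $\infty$-peak. By (5.5), two distinct heavy peaks are almost surely not parallel. On $\mathcal K$, the heavy peaks are exactly the heaviest members of the clusters.

A tuple of entrances is *coalescing* if any two of them that share a vertex agree from that vertex on. For an integer $p\ge1$, let $U^{[p]}$ be the sum of $\prod_{a=1}^pg(\beta_a)^2$ over coalescing $p$-tuples. Define $V^{[p]}$ symmetrically. Note that $U^{[1]}=U_\infty$.

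**Lemma 5.3.** *With sums taken over regular paths with $|w(\gamma)|>tN$,*
$$\mathbb E\sum_\gamma U^{[p]}\,\mathbf 1\{\gamma\text{ is a peak}\}\le C_pt^{-\kappa},\tag{5.6}$$
$$\mathbb E\sum_\gamma\min(1,U_\infty-U_\ell)\le Ce^{-c\ell}t^{-\kappa}.\tag{5.7}$$
*The same bounds hold for exits.*

*Proof.* We apply Lemma 5.1, identifying $S_i$ with $\log|w(x_0,\dots,x_i)|$. Put $\lambda=\min(1,\kappa-2)$. Then $\mathbb Ee^{-\lambda S_i}=m(\kappa-\lambda)^i$ decays exponentially.

For (5.6), cut $\beta_a$ at its first vertex in $\gamma\cup\beta_1\cup\dots\cup\beta_{a-1}$. The initial part has $b_a\ge0$ new edges and as many new vertices. Summing its expected squared weight over their labels gives at most $m(2)^{b_a}$.

The final part is an entrance determined by the cutting vertex, and its gain is at most one when $\gamma$ is a peak. The cutting vertex is either some $x_i$, in which case the gain is $e^{-S_i}$, or one of $b_1+\dots+b_{a-1}$ earlier vertices off $\gamma$. Let $\Sigma=\sum_{i\le h}\min(1,e^{-2S_i})\ge1$. The conditional expectation is then at most
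$$\sum_{b_1,\dots,b_p\ge0}\ \prod_{a=1}^pm(2)^{b_a}\,(\Sigma+b_1+\dots+b_{a-1})\le C_p\Sigma^p.$$
By Minkowski's inequality, $(\mathbb E\Sigma^p)^{1/p}\le\sum_im(\kappa-\lambda)^{i/p}<\infty$.

For (5.7), the entrances at $x_i$ contribute at most $Ce^{-2S_i}m(2)^{(\ell-i)_+}$ to the conditional mean of $U_\infty-U_\ell$. Use $\min(1,\sum y_i)\le\sum y_i^{\lambda/2}$ and Jensen's inequality. The resulting $f$ has mean at most
$$C\sum_{i\ge0}m(\kappa-\lambda)^i\,m(2)^{\lambda(\ell-i)_+/2}\le Ce^{-c\ell}.\qquad∎$$

We next describe one end in the limit. Let $\mathcal T_0,\mathcal T_1,\dots$ be independent copies of $\mathcal T$, independent of $S$. Give a vertex $v\in\mathcal T_i$ of generation $|v|$ the gain $e^{-S_i}w(v)$ and the depth $i+|v|$. Let $\mathcal U_\ell$ be the sum of the squared gains of depth at most $\ell$, and $\mathcal M_\ell$ the event that none of these gains exceeds one.

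Fix $\ell<\infty$. Under $\mathbb P_\gamma$, explore the incoming neighborhoods of radius $\ell$ of $x_0,\dots,x_\ell$ and the outgoing ones of $x_{k-\ell},\dots,x_k$, without using edges of $\gamma$. The exploration has bounded mean size, and $\gamma$ has $O(\log n)$ vertices. The usual binomial–Poisson coupling therefore matches these neighborhoods with independent truncated copies of $\mathcal T$, which are disjoint and meet $\gamma$ only at their roots. It fails with probability $o(1)$, uniformly in $2h<k\le2k_*$ and independently of the weights on $\gamma$. We call this the *local coupling*. When it succeeds, the two ends agree up to depth $\ell$ with two independent copies of the model above.

**Lemma 5.4.** *We have $\mathbb E[\mathcal U_\infty^{\kappa/2};\mathcal M_\infty]=\Delta\in[1,\infty)$.*

*Proof.* Put $y_i=e^{-2S_i}R(\mathcal T_i)^2$, $F_{-1}=0$, and
$$F_j=(y_0+\dots+y_j)^{\kappa/2}\,\mathbf 1\{\text{all gains in }\mathcal T_0,\dots,\mathcal T_j\text{ are at most }1\}.$$
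In a tree all tuples coalesce, so the computation for (5.6) gives $\sup_j\mathbb EF_j^2<\infty$. Also $\mathbb E\min(1,y_j)\le Cm(\kappa-\lambda)^j$. Since $y_0\ge1$, for $j\ge1$ we have
$$|F_j-F_{j-1}|\le\tfrac\kappa2(F_j+F_{j-1})\min(1,y_j).$$
By Cauchy–Schwarz, $\sum_j\mathbb E|F_j-F_{j-1}|<\infty$. In particular $\mathbb EF_j\to\mathbb E[\mathcal U_\infty^{\kappa/2};\mathcal M_\infty]<\infty$.

Let $v^*$ maximize $w$ over $\mathcal T$, and let $v_i^*$ maximize it over the subtree of the $i$-th child of the root. These vertices exist and are unique almost surely. Set
$$\Xi(v)=R^\kappa\mathbf 1\{v=v^*\}-\sum_ia_i^\kappa R_i^\kappa\mathbf 1\{v=v_i^*\},$$
so that $\Delta=\mathbb E\sum_v\Xi(v)$.

Consider the probability measure $\mathbb E\sum_{|v|=j}w(v)^\kappa(\cdot)$ on trees with a marked vertex. By the Mecke formula for Poisson processes, the logarithms of the weights from $v$ back to the root are $j$ steps of $S$. Deleting these edges leaves independent copies $\mathcal T_0,\dots,\mathcal T_j$ of $\mathcal T$. In this description $\Xi(v)/w(v)^\kappa=F_j-F_{j-1}$. The summability above justifies Fubini's theorem, and
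$$\Delta=\sum_{j\ge0}\mathbb E(F_j-F_{j-1})=\lim_j\mathbb EF_j.$$
Finally, $R^\kappa\ge1+\sum_ia_i^\kappa R_i^\kappa$ because $\kappa>2$. ∎

### 5.4. Poisson approximation

Given $\eta>0$, call a regular path *tall* if $|w(\gamma)|>\eta N$. Let $\Gamma=\Gamma(\eta,\ell)$ be the set of tall $\ell$-peaks, and put
$$\Lambda(\gamma)=N^{-1}|w(\gamma)|\sqrt{U_\ell V_\ell}.$$
Let $\pi$ be the measure on $(0,\infty]$ with $\pi(t,\infty]=\Delta^2t^{-\kappa}/(\kappa\mu)$. A quantity is *negligible* if its absolute value vanishes under $\lim_{\eta\to0}\limsup_{\ell\to\infty}\limsup_{n\to\infty}$.

**Proposition 5.5.** *Let $J\subset(0,\infty]$ be a finite union of intervals, bounded away from zero, and let $W=\#\{\gamma\in\Gamma:\Lambda(\gamma)\in J\}$. The total variation distance between $W$ and $\mathrm{Poisson}(\pi(J))$ is negligible.*

*Proof. The mean.* By additivity we may take $J=(t,\infty]$. Write $\mathbb EW$ as a sum over lengths, change measure, and apply the local coupling. Its failure costs $o(1)$ by (5.1). There are $(1+o(1))n^{k+1}$ paths of each length $k\le2k_*$. Since (5.4) tends to zero, we may then drop regularity and sum over all $k\ge2\ell$.

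Use primes for the second end, and put $a=\max\big(\eta,\,t/\sqrt{\mathcal U_\ell\mathcal U_\ell'}\big)$. Conditioning on the two ends gives
$$\mathbb EW=\mathbb E\big[a^{-\kappa}\psi(\log(aN)-S_\ell-S'_\ell);\ \mathcal M_\ell\cap\mathcal M_\ell'\big]+o(1).$$
As $n\to\infty$, this tends to $(\kappa\mu)^{-1}\mathbb E[a^{-\kappa};\mathcal M_\ell\cap\mathcal M'_\ell]$. Let $\ell\to\infty$ by bounded convergence, and then $\eta\to0$ by monotone convergence. By Lemma 5.4, the limit is $\pi(J)$.

*The law.* Write $W=\sum_\gamma I_\gamma$ as a sum of indicators. Let $D_\gamma$ be the set of vertices of $\gamma$ and of its entrances and exits of depth at most $\ell$. For $D\subset[n]$, let $W^D$ be the count obtained after deleting $D$, with all thresholds unchanged.

The event $\{I_\gamma=1,D_\gamma=D\}$ is determined by the entries with at least one index in $D$, so it is independent of $W^D$. In Lemma 7.2, compare both $f(W+1)$ and $f(W)$ with $f(W^D+1)$. This bounds the distance from $W$ to $\mathrm{Poisson}(\mathbb EW)$ by
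$$2\sum_{\gamma,D}\mathbb P(I_\gamma=1,D_\gamma=D)\,\mathbb P(W\ne W^D)+2\,\mathbb E\sum_\gamma I_\gamma\mathbf 1\{W\ne1+W^{D_\gamma}\}.\tag{5.8}$$

Fix $\eta$ and $\ell$. By Lemma 5.1, the $\ell$-neighborhoods of the tall paths have expected total size $O(\log n)$. If $W\ne W^D$, one of them meets $D$. By symmetry, this has probability $O(|D|\log n/n)$. Hence the first term of (5.8) is $O(\log^2n/n)$.

A path $\gamma$ counted in the second term either lies within distance $2\ell$ of a tall path disjoint from it, or meets another $\gamma'\in\Gamma$. For disjoint paths, the two sets of weights and the edges of a shortest connection are independent. By (5.1), the first possibility therefore contributes $O(\log^2n/n)$.

For the second possibility, let $b_1$ be the number of bad pairs and $b_2$ the number of members of $\Gamma$ that are not peaks. Apart from at most $b_1+b_2$ exceptions, $\gamma$ is a peak that belongs to no bad pair. Then $\gamma'$ is parallel to $\gamma$ and is not a peak. Two such peaks cannot have the same $\gamma'$, since they would meet and so be parallel. The count is thus at most $b_1+2b_2$.

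Lemma 5.2 gives $\mathbb Eb_1\to0$. An $\ell$-peak that is not a peak has $U_\infty-U_\ell>1$ or $V_\infty-V_\ell>1$. So $\mathbb Eb_2\le C\eta^{-\kappa}e^{-c\ell}$ by (5.7), and (5.8) is negligible. ∎

### 5.5. Reduction to rank one

**Proposition 5.6.** *We have $\sup_{|\zeta|=1}\|B(\zeta)\|=O_{\mathbb P}(N)$. For each $t>0$, outside an event of negligible probability, there are rank-one matrices $B_\gamma(\zeta)$, $\gamma\in\Gamma$, supported on pairwise disjoint vertex sets, such that for all $|\zeta|=1$,*
$$\|B_\gamma(\zeta)\|=N\Lambda(\gamma),\qquad\Big\|B(\zeta)-\sum_{\gamma\in\Gamma}B_\gamma(\zeta)\Big\|\le tN.$$
*The nonzero rows of $B_\gamma$ are indexed by the first vertices of the entrances of depth at most $\ell$, and its nonzero columns by the last vertices of such exits.*

*Proof.* Work on $\mathcal K$. Let $\mathcal C$ be a cluster with peak $\gamma$. Let $\hat U$ and $\hat V$ be the sums of $g^2$ over the entrances and exits used by its members. Any two members are parallel and pass through $x_h$, so these entrances coalesce. The same holds for exits. By (5.5), for an integer $p>\kappa$,
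$$\|B_{\mathcal C}(\zeta)\|_F^p\le|w(\gamma)|^p(\hat U\hat V)^{p/2}\le|w(\gamma)|^p\big(U^{[p]}+V^{[p]}\big).$$
The left side does not depend on $\zeta$. Apply (5.6) on each range $2^{-i-1}\eta<|w(\gamma)|/N\le2^{-i}\eta$ and sum over $i\ge0$. For every $\eta>0$, this gives
$$\mathbb E\Big[\mathbf 1_{\mathcal K}\sum_{\mathcal C:\ |w(\gamma)|\le\eta N}\|B_{\mathcal C}\|_F^p\Big]\le C\eta^{p-\kappa}N^p.\tag{5.9}$$
Taking $\eta$ large and using (5.1) proves the first assertion. As $\eta\to0$, (5.9) shows that the direct sum of the clusters without a tall path has norm at most $tN$, outside an event of negligible probability.

Now fix $\eta$. By (5.1) and (5.6), the maxima of $|w(\gamma)|/N$, $U_\infty$ and $V_\infty$ over tall peaks are tight. By (5.7), outside an event of probability $C\eta^{-\kappa}e^{-c\ell/2}$, every tall path has $U_\infty-U_\ell\le e^{-c\ell/2}$ and $V_\infty-V_\ell\le e^{-c\ell/2}$. In that case $\Gamma$ is exactly the set of tall peaks.

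For fixed $\ell$, the local coupling and Lemma 5.1 give two more properties with probability tending to one. For every tall path, the entrances of depth at most $\ell$ are disjoint from the exits of depth at most $\ell$, and all their gains exceed $n^{-\varepsilon/3}$. Each such entrance and exit then combine into a heavy path in the cluster of $\gamma$.

Let $B_\gamma(\zeta)$ be the contribution of these paths. Their coefficients factor into an entrance term and an exit term, so $B_\gamma(\zeta)$ has rank one. Its norm equals its Frobenius norm, which is $N\Lambda(\gamma)$. The rest of the cluster has squared Frobenius norm at most
$$|w(\gamma)|^2(U_\infty V_\infty-U_\ell V_\ell)\le|w(\gamma)|^2e^{-c\ell/2}(U_\infty+V_\infty).$$
Letting $\ell\to\infty$ completes the proof. ∎

## 6. Proofs of the main results

### 6.1. From paths to the resolvent

Let $P_k=\sum_{|\gamma|=k}w(\gamma)\mathbf e_\gamma$ and write $AP_{k-1}=P_k+Q_k$. The matrix $Q_k$ is a sum over walks $(x_0,\dots,x_k)$ in which $x_1,\dots,x_k$ are distinct and $x_0$ is one of them. Such a walk goes once around a directed cycle through $x_0$ and then follows a path from $x_0$. With
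$$P(\zeta)=\sum_{k<L}\zeta^kP_k,\qquad Q(\zeta)=\zeta^LP_L+\sum_{k=1}^L\zeta^kQ_k,$$
we have the exact identity
$$(I-\zeta A)P(\zeta)=I-Q(\zeta).\tag{6.1}$$

Each walk in $P_k$ or $Q_k$ has $k$ distinct edges and is determined by its starting point and edge set. The terms in a given entry are therefore orthogonal in $L^2$, and
$$\mathbb E\|P_k\|_F^2\le n\,m(2)^k,\qquad\mathbb E\|Q_k\|_F^2\le k\,m(2)^k.\tag{6.2}$$

**Proposition 6.1.** *The reciprocal of the distance from the spectrum of $A$ to the unit circle is $O_{\mathbb P}(1)$, and*
$$\sup_{|\zeta|=1}\|(I-\zeta A)^{-1}-B(\zeta)\|=o_{\mathbb P}(N).$$

*Proof.* All estimates are uniform in $|\zeta|=1$. Let $j=\lfloor\sqrt{\log n}\rfloor$ and $Q'=\sum_{k\le j}\zeta^kQ_k$. By (6.2), $\|Q\|$ and $\|Q'\|$ are $O_{\mathbb P}(1)$, and $\|Q-Q'\|=o_{\mathbb P}(1)$. The nonzero rows of $Q'$ lie in the set $\mathcal V$ of vertices on directed cycles of $X$ of length at most $j$.

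A minimal connected digraph with $\chi<0$ is, ignoring orientation, a path with two extra edges. The probability that $X$ contains one with at most $2j$ edges is thus at most $n^{-1}\sum_{b\le2j}b^2(2d)^b=o(1)$. If there is none, the $\mathcal V\times\mathcal V$ block of $Q'$ is diagonal, with entry $\zeta^{|C|}w(C)$ at each vertex of the cycle $C$.

Let $\omega$ be the minimum of $|1-|w(C)||$ over these cycles, with $\omega=1$ if there are none. Block triangular inversion gives
$$\|(I-Q')^{-1}\|\le1+\omega^{-1}(1+\|Q'\|).$$
For $t\le1/2$ and independent copies $Y_i$ of $Y$,
$$\mathbb P(\omega\le t)\le\sum_{k\ge1}d^k\,\mathbb P\big(\big|1-r^{-k}|Y_1\cdots Y_k|\big|\le t\big).$$
The $k$-th term is at most $4m(2)^k$. It vanishes as $t\to0$, because $|Y|$ has no atoms. Hence $\omega^{-1}=O_{\mathbb P}(1)$, and so $\|(I-Q)^{-1}\|=O_{\mathbb P}(1)$.

By (6.2), the Lipschitz constant of $Q$ on the disc $|\zeta|\le m(2)^{-1/4}$ is also $O_{\mathbb P}(1)$. Together with (6.1), this proves the assertion about the spectrum.

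Next we show that $BQ'=0$ with probability tending to one. Suppose the last vertex of a regular path $\gamma$ lies in $\mathcal V$. Following its cycle until the first return to $\gamma$ uses at most $j$ edges, none of them in $\gamma$. Given the weights on $\gamma$, such a return has probability at most $(2k_*+1)n^{-1}\sum_{b\le j}d^b=n^{-1+o(1)}$. By (5.1), the expected number of such paths is at most $n^{\kappa\varepsilon-1+o(1)}$.

Finally, Proposition 4.1 and $\mathbb P(\mathcal K)\to1$ give $\|P-B\|=o_{\mathbb P}(N)$. By (6.1),
$$(I-\zeta A)^{-1}-P=\big[(P-B)Q+B(Q-Q')+BQ'\big](I-Q)^{-1}.$$
Since $\|B\|=O_{\mathbb P}(N)$, the right side is $o_{\mathbb P}(N)$. ∎

### 6.2. Singular values and vectors

*Proof of Theorem 1.2 and Corollary 1.3.* For $\zeta=r/z$, the singular values of $N^{-1}(I-\zeta A)^{-1}$ are $\sigma_j(z)=r/(Ns_j(z))$. Fix $t>0$. By Propositions 5.6 and 6.1 and Lemma 7.4, outside an event of negligible probability, this list is within $2t$ of the decreasing list $(\Lambda(\gamma))_{\gamma\in\Gamma}$, padded with zeros. This holds for all $|z|=r$ at once.

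Let $J$ be as in Proposition 5.5. The number of $\sigma_j(z)$ in $J$ lies between the counts $W$ for $J$ shrunk and enlarged by $3t$. Apply Proposition 5.5 and let $t\to0$. Since $\pi$ has no atoms, this number converges in law to $\mathrm{Poisson}(\pi(J))$. By Lemma 7.3, $\{\sigma_j(z)\}$ converges to the Poisson process with intensity $\pi$. The map $x\mapsto r/x$ gives the stated limit, because $\pi[r/t,\infty]=K_rt^\kappa$. The corollary follows from the law of the first point.

The numbers $\Lambda(\gamma)$ do not depend on $\zeta$, so $\sup_{|z|=r}|\sigma_j(z)-\sigma_j(r)|\to0$ in probability. As $\sigma_j(r)$ has a strictly positive limit in law, the last assertion of the theorem follows. ∎

*Proof of Theorem 1.4.* Choose $\delta\le t/2$. The limiting process is simple and has infinitely many points. Hence the gap separating $\sigma_j(z)$ from zero and from the other singular values is bounded away from zero in probability.

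The vectors $v$ and $u$ are left and right singular vectors of the resolvent. By Propositions 5.6 and 6.1 and Lemma 7.4, suitable $\eta$ and $\ell$ make them arbitrarily close, up to phases, to the left and right singular vectors of a single $B_\gamma(\zeta)$. This holds with probability at least $1-t/2$ for large $n$.

The latter vectors are supported within distance $\ell$ of the first and last vertices of $\gamma$. By Lemma 5.1, the sizes of these supports are tight, and (5.3) gives the length of $\gamma$. Enlarging $\ell$ in the statement finishes the proof. ∎

### 6.3. Matrix powers

*Proof of Theorem 1.7.* By (6.1), the inequality $\|P_L\|+\sum_k\|Q_k\|<1$ implies $\rho(A)<1$. Choose $a$ with $\sum_{k>a}(k\,m(2)^k)^{1/2}\le1/4$, and let $\mathcal E$ be the event that $X$ has no directed cycle of length at most $a$. Harris's inequality gives
$$\mathbb P(\mathcal E)\ge\prod_{k\le a}\big(1-(d/n)^k\big)^{n^k}\ge c.$$
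On $\mathcal E$ we have $Q_k=0$ for $k\le a$. By orthogonality, $\mathbb E[\|Q_k\|_F^2\mid X]$ is increasing in $X$. So, again by Harris's inequality, the second bound in (6.2) survives conditioning on $\mathcal E$. Thus $\sum_k\|Q_k\|\le1/2$ with conditional probability at least $1/2$. Since $\|P_L\|=o_{\mathbb P}(1)$, the first assertion follows.

Write $B(\zeta)=\sum_k\zeta^kB_k$. On $\{\rho(A)<1\}$, the Fourier coefficients of $(I-\zeta A)^{-1}$ are the powers $A^k$. On this event Proposition 6.1 gives
$$\sup_{k\ge0}\|A^k-B_k\|=o_{\mathbb P}(N).$$
By Proposition 5.6, $\sup_k\|B_k\|=O_{\mathbb P}(N)$. On $\mathcal K$, a tall path gives an entry of some $B_k$ of modulus greater than $\eta N$. Since $\pi$ has infinite mass, Proposition 5.5 shows that the probability of having no tall path is negligible. This proves tightness in $(0,\infty)$.

Finally, on $\mathcal K$ we have $B_k=0$ for $|k/k_*-1|>2\delta$, and $\delta$ can be taken arbitrarily small. ∎

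## 7. Appendix

### 7.1. Renewal theory

**Lemma 7.1** ([8, Section XI.9]). *Let a random walk on $\mathbb R$ have non-arithmetic steps with mean $\mu\in(0,\infty)$. For every bounded interval $I$, the sum $\sum_k\mathbb P(S_k\in x+I)$ is bounded in $x$ and tends to $|I|/\mu$ as $x\to\infty$.*

Integrating $e^{-\kappa y}\mathbf 1\{y>0\}$ against these measures gives the properties of $\psi$ used in Section 5.

### 7.2. Poisson limits

**Lemma 7.2** ([4, Section 1.1]). *If $W$ takes values in the nonnegative integers and has finite mean, then*
$$d_{TV}\big(W,\mathrm{Poisson}(\mathbb EW)\big)\le\sup_{\|f\|_\infty\le1}\big|\mathbb EW\cdot\mathbb Ef(W+1)-\mathbb E[Wf(W)]\big|.$$

**Lemma 7.3** ([18, Chapter 4]). *Let $\pi$ be an atomless Radon measure on $(0,\infty]$. Suppose that point processes $\Pi_n$ satisfy $\Pi_n(J)\to\mathrm{Poisson}(\pi(J))$ in law for every finite union $J$ of intervals bounded away from zero. Then $\Pi_n$ converges in law to the Poisson process with intensity $\pi$.*

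### 7.3. Perturbation of singular values

**Lemma 7.4** (Weyl and Wedin; see [23]). *The ordered singular values of square matrices $G$ and $G'$ differ by at most $\|G-G'\|$. Suppose that the $j$-th singular value of $G$ is at distance at least $g$ from zero and from the others, and that $\|G-G'\|\le g/4$. Then the $j$-th unit singular vectors of $G$ and $G'$, left and right, agree up to phases within $C\|G-G'\|/g$.*
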